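# NO SPURIOUS MODES AND SHARP GIBBS SAMPLING RATES IN THE TWO-PARAMETER LOGISTIC MODEL: GLOBAL THEORY FOR LONG TESTS WITH BOUNDED ITEM PARAMETERS

Claude

*Autonomous unpublished manuscript*

Item response models are fitted by the EM algorithm and by Gibbs sampling, although their log-likelihoods are not concave. This paper gives global guarantees for both methods in the unidimensional two-parameter logistic model. We assume a correctly specified model with standard normal abilities, and item parameters in a fixed rectangle with positive discriminations. The number of items $J$ exceeds a constant, and the sample size exceeds a constant multiple of $J\log J$. With high probability, the marginal likelihood then has exactly one stationary point, and EM converges to it geometrically from every starting value. The Pólya-Gamma Gibbs sampler has a spectral gap of exact order $1/J$, uniformly in the sample size. After one bivariate rescaling step is added, every square-integrable function of the item parameters has an autocorrelation time bounded uniformly in sample size and test length. The results also apply to the subset posteriors of divide-and-conquer inference. They rest on an identity obtained by optimally transporting the true ability posterior to the fitted one.

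Key words: item response theory, likelihood landscape, EM algorithm, Pólya-Gamma Gibbs sampler, spectral gap, parameter expansion, distributed Bayesian inference.

Items in large-scale assessments are usually calibrated by marginal maximum likelihood with the EM algorithm (Bock & Aitkin, 1981) or by Gibbs sampling (Albert, 1992; Jiang & Templin, 2019). Both methods move locally. Once discriminations are estimated, the logit is bilinear in the unknowns and the posterior is not log-concave. A single spurious mode could trap EM, and could hold a Markov chain for a time exponential in the sample size.

The issue is pressing for distributed computation. Xu et al. (2024) split the examinees into $K$ subsets, run a Pólya-Gamma (PG) sampler on each, and merge the draws through a Wasserstein barycenter. Each sweep becomes $K$ times cheaper. The saving is real only if none of the $K$ chains is trapped and the required number of sweeps stays under control. Their Assumption 5 postulates the necessary Monte Carlo accuracy, with reference to Choi and Hobert (2013). That theorem concerns logistic regression with known covariates, so it does not cover unknown abilities.

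Three lines of research bear on the question. The first studies likelihood geometry. Balakrishnan et al. (2017) gave general local guarantees for EM. Dagan et al. (2022) excluded nontrivial spurious stationary points of the population likelihood in Gaussian latent trees, which include the linear one-factor model. For nonlinear models with many items, Cui and Xu (2026) derived the asymptotic distribution of the global maximizer. They also showed that the marginal likelihood has nearly flat directions at the truth. Their curvature bounds are local.

The second line studies the complexity of Gibbs samplers. Ascolani et al. (2024) treated log-concave targets, and Lee and Zhang (2024) treated regression samplers, including the PG sampler. Ascolani and Zanella (2024) obtained bounded mixing times for hierarchical models, with a fixed number of global parameters and a suitable initialization. For Gaussian crossed effects, Papaspiliopoulos et al. (2020) traced slow mixing to the averages of the effects and removed it by collapsing.

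The third line is parameter expansion (Liu & Wu, 1999; Liu & Sabatti, 2000), which Ghosh and Dunson (2009) applied to factor models. Its general theory shows that an extra move does no harm (Hobert & Marchev, 2008), but does not give the size of the gain.

Under Assumptions 1–3 below, this paper proves three things for the two-parameter logistic (2PL) model.

1. The marginal likelihood has no spurious stationary point, and EM converges globally.
2. The PG-Gibbs sampler needs order $J$ sweeps per effective draw of its slowest item functional. Its spectral gap is bounded on the whole state space.
3. One rescaling step reduces order $J$ to order one for all item functionals. An effective draw then costs a constant number of passes over the responses.

To our knowledge, these are the first global results of this kind for the 2PL model. The main observation is that the expected log-likelihood decreases along every ray from the truth when items are described by difficulty and *reciprocal* discrimination.

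Section 1 describes the model, and Section 2 the algorithms. Section 3 states the assumptions and results. Section 4 discusses their limits. All proofs are in the Appendix.

## 1. Models

### 1.1. Two-Parameter Logistic Model

Let $\sigma(t)=1/(1+e^{-t})$, and let $\phi$ be the standard normal density. Abilities $\theta_i$ are independent with density $\phi$. Given the abilities, the responses are independent with

$$P(y_{ij}=1\mid\theta_i)=\sigma(\psi_{ij}),\qquad \psi_{ij}=a_j(\theta_i-b_j),\qquad j=1,\dots,J.$$

Write $\eta=(a_j,b_j)_{j\le J}$. Let $p_\eta(y)$ be the probability of a response vector $y$ after the ability is integrated out.

### 1.2. Full Data and Subset Posteriors

We observe $s$ response vectors. For an integer $m\ge1$, list each vector $m$ times and give each of the $n=ms$ rows its own ability (Doucet et al., 2002). With item prior $p_0$, the posterior of $\eta$ is proportional to

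$$\prod_{j=1}^Jp_0(a_j,b_j)\Big\{\prod_{i=1}^sp_\eta(y_i)\Big\}^m .$$

The case $m=1$ is the ordinary posterior of a data set or a subset. The case $m=K$ is the powered subset posterior of Wasserstein methods.

The PG augmentation (Polson et al., 2013) gives the joint posterior

$$\pi(\omega,\theta,\eta)\propto\prod_jp_0(a_j,b_j)\prod_{i\le n}\phi(\theta_i)\prod_{i,j}e^{(y_{ij}-1/2)\psi_{ij}-\omega_{ij}\psi_{ij}^2/2}\,p_{PG}(\omega_{ij}),$$

where $p_{PG}$ is the $PG(1,0)$ density.

## 2. The PG-Gibbs Sampler and Its Rescaled Version

### 2.1. Preliminaries

**Definition 1.** (Reciprocal coordinates) Let $\eta^*$ be the true parameter. Put

$$x_j=(\alpha_j,\beta_j),\qquad\alpha_j=a_j^*/a_j,\qquad\beta_j=b_j-\alpha_jb_j^* .$$

For $v=(v_1,\dots,v_J)\in(\mathbb R^2)^J$ with average $\bar v$, put

$$\|v\|_\circ^2=\sum_j\|v_j-\bar v\|^2+\|\bar v\|^2 .$$

Thus $x_j$ is affine in $(1/a_j,b_j)$, and the truth is $x_j^*=(1,0)$. We also write $p_x$ for $p_\eta$. The norm discounts common changes of scale and location, and satisfies $\|v\|^2/J\le\|v\|_\circ^2\le\|v\|^2$.

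**Definition 2.** (Gap and autocorrelation time) Let $X_t$ be a stationary chain with law $\pi$ and transition operator $P$. Its gap is $1-\|P\|$, with the norm taken on mean-zero functions in $L^2(\pi)$. For nonconstant $h\in L^2(\pi)$,

$$\mathrm{IAT}(h)=1+2\sum_{t\ge1}\mathrm{Corr}\{h(X_0),h(X_t)\}.$$

A law has *Poincaré constant* $\kappa$ if $\mathrm{Var}F\le\kappa E\|\nabla F\|^2$ for all smooth $F$. The *maximal correlation* of $X$ and $Y$ is the supremum of $\mathrm{Corr}\{f(X),g(Y)\}$. We use four known facts.

- **(F1)** A density $e^{-u}$ on a convex set with $\nabla^2u\succeq tI$, $t>0$, has Poincaré constant $1/t$ (Brascamp & Lieb, 1976).
- **(F2)** Reweighting a law by a function with values in $[1/A,A]$ multiplies its Poincaré constant by at most $A^2$ (Holley & Stroock, 1987).
- **(F3)** A log-concave law on the line has Poincaré constant at most 12 times its variance (Bobkov, 1999).
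- **(F4)** For independent pairs $(X_i,Y_i)$, the maximal correlation of $(X_i)_i$ and $(Y_i)_i$ is the largest of the individual maximal correlations (Witsenhausen, 1975).

### 2.2. Implementation

**Algorithm 1.** One sweep consists of the following steps.

1. Draw each $\omega_{ij}$ from $PG(1,|\psi_{ij}|)$.
2. Draw each $\theta_i$ from its normal full conditional.
3. Draw each $a_j$ from its truncated normal full conditional.
4. Draw each $b_j$ from its truncated normal full conditional.
5. (Rescaling) Draw $(\rho,\mu)\in(0,\infty)\times\mathbb R$ from the density proportional to
$$\rho^{\,n-2}\prod_i\phi(\rho\theta_i+\mu)\prod_jp_0(a_j/\rho,\ \rho b_j+\mu).\tag{1}$$
Replace $(\theta_i,a_j,b_j)$ by $(\rho\theta_i+\mu,\ a_j/\rho,\ \rho b_j+\mu)$ for all $i,j$.

Steps 1–4 form the *PG-Gibbs sampler*. Steps 1–5 form the *rescaled sampler*.

**Remark 1.** Step 5 is a group move in the sense of Liu and Sabatti (2000). It leaves every $\psi_{ij}$ unchanged. Under truncated normal priors, (1) depends on the state through a few sums and extrema, computed in $O(n+J)$ operations. Counting each univariate or bivariate draw as one operation, a sweep of either sampler costs $O(nJ)$.

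**Remark 2.** For $m=1$, Steps 1–4 are the full data sampler of Xu et al. (2024), with bounded item priors. Their subset sampler keeps one ability per examinee and powers the likelihood only in the item updates. For $K>1$ that chain differs from Algorithm 1 with $m=K$, and our theorems do not cover it.

## 3. Theoretical Properties

### 3.1. Assumptions

**Assumption 1.** (Parameter space and prior) Each $(a_j,b_j)$ ranges over a fixed rectangle $\mathcal R=[a_-,a_+]\times[b_-,b_+]$ with $a_->0$. The prior $p_0$ is a fixed product of two normal densities, truncated to $\mathcal R$.

**Assumption 2.** (Correct specification) The vectors $y_1,\dots,y_s$ are independent draws from $p_{\eta^*}$. Each $(a_j^*,b_j^*)$ lies in a fixed compact subset $\mathcal R_0$ of the interior of $\mathcal R$.

**Assumption 3.** (Test length and sample size) $J\ge J_0$ and $s\ge C_0J\log J$, for sufficiently large constants $J_0$ and $C_0$.

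Fix any $\gamma\ge1$. Throughout, $J_0$, $C_0$ and the positive constants $c,C$ depend only on $\mathcal R,\mathcal R_0,p_0$ and $\gamma$. They do not depend on $J,s,m$ or $\eta^*$. The values of $c$ and $C$ may change between lines.

Abilities are unbounded, and perfect and zero scores are allowed. Identifiability and nonsingular information are consequences of Theorem 1. In reciprocal coordinates the parameter space is a product of parallelograms, which we call $\mathcal X$. In particular, it is convex.

### 3.2. Shape of the Likelihood

Let $V(x)=-E\log p_x(y)$, where $y\sim p_{\eta^*}$. We call $x$ a *stationary point* of a function $U$ if $\langle\nabla U(x),x'-x\rangle\ge0$ for all $x'\in\mathcal X$. This includes interior saddle points and boundary local minima, and does not depend on the coordinates.

**Theorem 1.** *Under Assumptions 1 and 2, if $J\ge J_0$, then for every $x\in\mathcal X$,*

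$$\langle\nabla V(x),\,x-x^*\rangle\ \ge\ c\,\|x-x^*\|_\circ^2 .$$

*In particular, the truth is the only stationary point of $V$.*

**Remark 3.** The direction $x-x^*$ does not depend on which items are administered together. Suppose that booklets are assigned independently of ability, each has at least $J_0$ items, and together they cover the item bank. Summing Theorem 1 over booklets shows that the truth is again the only stationary point of the population objective.

**Theorem 2.** *Under Assumptions 1–3, there is an event $\mathcal A$ for the data, not depending on $m$, with probability at least $1-C(J/s)^\gamma$, on which the following holds. The function $U=-\sum_{i\le n}\log p_\eta(y_i)$ has exactly one stationary point in $\mathcal R^J$. From every start $\eta_0\in\mathcal R^J$, EM with exact steps over $\mathcal R^J$ satisfies*

$$U(\eta_t)-\min U\le(1-c/J)^t\{U(\eta_0)-\min U\}.$$

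### 3.3. Monte Carlo Error

**Theorem 3.** *Under Assumptions 1–3, on $\mathcal A$ and for every $m\ge1$, the PG-Gibbs sampler satisfies*

$$c/J\le1-\|P\|\le C/J .$$

*Every nonconstant $h\in L^2(\pi)$ has $\mathrm{IAT}(h)\le CJ$. The average difficulty $\bar b$ has $\mathrm{IAT}(\bar b)\ge cJ$.*

An effective draw of $\bar b$ therefore costs order $nJ^2$. Rescaling removes a factor of $J$.

**Theorem 4.** *Under Assumptions 1–3, on $\mathcal A$ and for every $m\ge1$, the rescaled sampler has gap at least $c/J$. Every nonconstant square-integrable function $h$ of the item parameters has $\mathrm{IAT}(h)\le C$. Moreover, in stationarity and for every $M\ge1$,*

$$\mathrm{Var}\Big\{\frac1M\sum_{t=0}^{M-1}h(\eta_t)\Big\}\le\frac{C\,\mathrm{Var}_\pi h}{M}.$$

To bound the burn-in, fix any $\eta_0\in\mathcal R^J$. In the coordinates $(1/a_j,b_j)_j$, move it a fraction $n^{-2}$ of the way to a uniform random point of the parameter space. Then draw $(\theta,\omega)$ from its conditional posterior.

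**Corollary 1.** *Under Assumptions 1–3 and on $\mathcal A$, either sampler with this start is within total variation distance $\varepsilon\in(0,1)$ of $\pi$ after*

$$CJ\{U(\eta_0)-\min U+J\log n+\log(1/\varepsilon)\}$$

*sweeps. Here $U(\eta_0)-\min U\le CnJ$ always. If $\eta_0$ results from $CJ\log n$ EM steps with any start, then $CJ\{J\log n+\log(1/\varepsilon)\}$ sweeps suffice.*

**Corollary 2.** *Split $Ks$ examinees at random into $K$ subsets, each satisfying Assumptions 1–3. Run independent stationary rescaled samplers with $m=1$ for $M$ sweeps. With probability at least $1-CK(J/s)^\gamma$ over the data, the average of the $K$ chain means of any $a_j$ or $b_j$ has Monte Carlo variance at most $C/(KsM)$.*

This variance is negligible on the full data scale $1/(Ks)$ as soon as $M\to\infty$, at a cost of $O(sJM)$ per core. The corollary concerns simulation error only, and leaves the statistical error of merging unchanged.

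## 4. Discussion

For long tests under Assumptions 1–3, the nonconcavity of the 2PL model creates no false modes. The remaining difficulty for item calibration lies in two directions, the origin and the unit of the ability scale. These cost the standard sampler a factor of $J$, and one bivariate update recovers that factor. The gain can be combined with the factor $K$ obtained from parallel subsets.

The results have several limits. The constant $J_0$ comes from crude tail bounds, so the theorems do not certify a particular test length, and we report no numerical study. The burn-in bounds are not claimed to be sharp. The bounded autocorrelation time in Theorem 4 is proved for item functionals only. Finally, the proof uses correct specification, convexity of each item's loss in its logit, and the fact that $a_j^*/a_j$ is a positive scalar. Models with guessing parameters or cross-loadings need a further idea.

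## Appendix: Proofs

### A.1. Estimates for One Examinee

For $x\in\mathcal X$ with average $\bar x=(\bar\alpha,\bar\beta)$, define

$$\tilde x_j=\Big(\frac{\alpha_j}{\bar\alpha},\frac{\beta_j-\bar\beta}{\bar\alpha}\Big),\qquad Z(x)=(\tilde x,\bar x),\qquad\tau_i=\frac{\theta_i-\bar\beta}{\bar\alpha}.$$

For a general point $z=((\alpha_j,\beta_j)_{j\le J},\rho,\mu)$, put $\psi_j(t)=a_j^*\{(t-\beta_j)/\alpha_j-b_j^*\}$ and

$$H(t,z)=\sum_j\{\log(1+e^{\psi_j(t)})-y_j\psi_j(t)\}-\log\{\rho\,\phi(\rho t+\mu)\}.$$

Let $\ell(y,z)=-\log\int e^{-H}dt$, and let $q\propto e^{-H}$ be the corresponding density of $t$. A change of variable gives

$$-\log p_x(y)=\ell(y,(x,1,0))=\ell(y,Z(x)).$$

In the first form $q$ is the posterior of $\theta_i$, and in the second it is the posterior of $\tau_i$. Both arguments lie in the interior of $\mathcal Z=\mathcal B^{J+1}$, for a fixed compact rectangle $\mathcal B\subset(0,\infty)\times\mathbb R$. Write $z^*=Z(x^*)$, $y_+=\sum_jy_j$ and

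$$\lambda=\lambda(y)=\frac{J+2}{1+\min(y_+,J-y_+)}\ge2 .$$

**Lemma 1.** *Let $z\in\mathcal Z$, let $\hat t$ be the mode of $q$, and let $k\ge1$ be an integer.*

*(a) $e^{|\hat t|}\le\lambda^C$, $E_qe^{k|t|}\le\lambda^{C_k}$ and $E_q|t-\hat t|^k\le\lambda^{C_k}J^{-k/2}$.*

*(b) $\|\nabla\ell\|\le\sqrt J\lambda^C$ and $\|\nabla^2\ell\|+\|\nabla^3\ell\|\le\lambda^C$, in operator norms. For unit $v$, $E_q\langle\nabla_z\log q,v\rangle^4\le\lambda^C$.*

*(c) $E\lambda^k\le C_k$ under $p_{\eta^*}$.*

*Proof.* (a) If $\hat t$ exceeds a large constant, the equation $\partial_tH=0$ gives $1+c(J-y_+)\le CJe^{-c\hat t}$. The negative side is symmetric, so $e^{|\hat t|}\le\lambda^C$.

We have $\partial_t^2H\ge c+cJe^{-C|t|}$. The first term makes $|t-\hat t|$ stochastically smaller than a fixed half-normal variable, which gives the exponential moment.

Within distance one of $\hat t$, the curvature is at least $J\lambda^{-C}$. Hence $H$ rises by $1/2$ on each side of $\hat t$ within distance $\lambda^CJ^{-1/2}$. (If $J\lambda^{-C}<1$, use the curvature bound $c$.) Convexity gives exponential tails on this scale, and the last bound follows.

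(b) The function $H$ is a sum of $J+1$ terms, each involving its own pair of coordinates of $z$. Their partial derivatives of orders one to three are bounded by $C(1+|t|)^3$. Let $H_k$ be the $k$th derivative of $H$ in the direction $v$. Then

$$|H_2|+|H_3|\le C(1+|t|)^3,\qquad|H_1|+|\partial_tH_1|\le C\sqrt J(1+|t|)^3 .$$

By (a) and the mean value theorem, the $k$th absolute central moment of $H_1$ is at most $\lambda^{C_k}$. The score is $E_qH_1-H_1$. The first three directional derivatives of $\ell$ are

$$E_qH_1,\qquad E_qH_2-\mathrm{Var}_qH_1,\qquad E_qH_3-3\,\mathrm{Cov}_q(H_1,H_2)+E_q(H_1-E_qH_1)^3 .$$

The claims follow.

(c) Given the true ability $\theta^*$, both $y_+$ and $J-y_+$ stochastically dominate $X\sim\mathrm{Bin}(J,p)$ with $p=ce^{-C|\theta^*|}$. Also,

$$E(1+X)^{-k}\le k!\,E\frac1{(X+1)\cdots(X+k)}\le\frac{k!}{(pJ)^k}.$$

Integrate over $\theta^*\sim N(0,1)$. ∎

### A.2. Proof of Theorem 1

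Put $v=x-x^*$, and draw $(\theta^*,y)$ from the true model. Let $q_y^*$ and $q_y$ be the ability posteriors under $x^*$ and $x$. Let $T_y$ be the increasing map that transports $q_y^*$ to $q_y$. Set $\theta=T_y(\theta^*)$ and $T'=T_y'(\theta^*)>0$. Write

$$\psi_j=a_j(\theta-b_j),\quad\psi_j^*=a_j^*(\theta^*-b_j^*),\quad R_j=y_j-\sigma(\psi_j),\quad R_j^*=y_j-\sigma(\psi_j^*).$$

Then $\psi_j-\psi_j^*=a_j(\theta-\alpha_j\theta^*-\beta_j)$ and $E(R_j^*\mid\theta^*)=0$.

*Step 1: an exact identity.* At fixed $\theta$, the derivative of $\psi_j$ in the direction $v$ is

$$\frac{a_j}{\alpha_j}(\theta-\alpha_j\theta-\beta_j)=\frac{\psi_j-\psi_j^*}{\alpha_j}-a_j(\theta-\theta^*).$$

The marginal score is the posterior mean of the complete data score. Using $-R_j=\sigma(\psi_j)-\sigma(\psi_j^*)-R_j^*$, we obtain

$$\langle\nabla V,v\rangle=D-E\Big[\theta\sum_j\frac{a_j^*}{\alpha_j^2}R_j^*\Big]+E\Big[(\theta-\theta^*)\sum_ja_jR_j\Big],$$

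where

$$D=E\sum_j\alpha_j^{-1}\{\sigma(\psi_j)-\sigma(\psi_j^*)\}(\psi_j-\psi_j^*).$$

Now $(\log q_y)'(\theta)=\sum_ja_jR_j-\theta$, and likewise for $q_y^*$. Integration by parts, conditionally on $y$, gives

$$E\Big[\theta\sum_ja_jR_j\Big]=E\theta^2-1,\qquad E\Big[\theta^*\sum_ja_jR_j\Big]=E\theta\theta^*-E\frac1{T'},$$

$$E\Big[\theta\sum_ja_j^*R_j^*\Big]=E\theta\theta^*-ET'.$$

These steps are valid because both variables have all moments. The boundary terms vanish along a sequence, and monotone convergence applies to the positive derivatives.

With $W=\sum_ja_j^*(\alpha_j^{-2}-\bar\alpha^{-2})R_j^*$, we arrive at

$$\langle\nabla V,v\rangle=D+E\theta^2-1-(1+\bar\alpha^{-2})E\theta\theta^*+E\Big(\frac1{T'}+\frac{T'}{\bar\alpha^2}\Big)-E\theta W.\tag{2}$$

*Step 2: scale and location.* We have $1/T'+T'/\bar\alpha^2\ge2/\bar\alpha$. Substitute $\theta=\bar\alpha\theta^*+\bar\beta+d$ in (2), use $E(W\mid\theta^*)=0$, and drop $Ed^2\ge0$. This gives

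$$\langle\nabla V,v\rangle\ge D+\frac{(\bar\alpha-1)^2(\bar\alpha+1)}{\bar\alpha}+\bar\beta^2+E(dY)\ge D+\|\bar v\|^2+E(dY),\tag{3}$$

where $Y=(2\bar\alpha-1-\bar\alpha^{-2})\theta^*+2\bar\beta-W$.

The coefficient of $\theta^*$ in $Y$ vanishes at $\bar\alpha=1$. Given $\theta^*$, the $R_j^*$ are independent, centered and bounded. Hence $EY^4\le C\|v\|_\circ^4$.

*Step 3: absorbing the remainder.* Since $\sigma'(t)\ge e^{-|t|}/4$,

$$D\ge E\Big[w\sum_j(\theta-\alpha_j\theta^*-\beta_j)^2\Big],\qquad w=ce^{-C(|\theta|+|\theta^*|)}.$$

Lemma 1 gives $Ew^{-2}\le C$. The sum equals $Jd^2+\sum_jN_j^2$, where $N_j=(\alpha_j-\bar\alpha)\theta^*+\beta_j-\bar\beta$. By Cauchy–Schwarz,

$$EwN_j^2\ge(E|N_j|)^2/Ew^{-1}\ge c\|v_j-\bar v\|^2,$$

$$|E(dY)|\le(Ewd^2)^{1/2}(EY^2/w)^{1/2}\le J\,Ewd^2+C\|v\|_\circ^2/J .$$

Inserting these bounds in (3) yields $\langle\nabla V,v\rangle\ge(c-C/J)\|v\|_\circ^2$. Take $J_0$ large. ∎

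### A.3. The Sample Likelihood and Proof of Theorem 2

Let $L(z)=E\ell(y,z)$, $G(z)=s^{-1}\sum_{i\le s}\ell(y_i,z)-L(z)$ and $\lambda_i=\lambda(y_i)$. Define

$$\mathcal G_A=\Big\{\theta\in\mathbb R^n:\ \sum_i\theta_i^2\le An,\ \ \sum_{i:|\theta_i|\le A}(\theta_i,1)^T(\theta_i,1)\succeq\frac nAI\Big\}.$$

**Lemma 2.** *Fix $\delta>0$ and $p\ge1$. Under Assumptions 1–3 with $C_0$ large enough, the following hold with probability at least $1-C(J/s)^\gamma$.*

*(a) $n^{-1}\sum_{i\le n}\lambda_i^p\le C$.*

*(b) $\|\nabla G(z^*)\|\le\delta$ and $\sup_{\mathcal Z}\|\nabla^2G\|\le\delta$.*

*(c) For a constant $A$ and all $m$ and $\eta$, $\pi(\theta\notin\mathcal G_A\mid\eta)\le Ce^{-cn}$.*

*Proof.* We may enlarge $p$. Replication does not change the average in (a). Part (a) and the gradient bound follow from Lemma 1, the Marcinkiewicz–Zygmund inequality and Markov's inequality. In particular, $E\|\nabla G(z^*)\|^{2\gamma}\le C(J/s)^\gamma$.

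For the Hessian, split at $\lambda=\Lambda$. On (a), the empirical and expected contributions of $\lambda>\Lambda$ total at most $C/\Lambda$. Choose a constant $\Lambda$ that makes this at most $\delta/2$. The remaining Hessians are bounded and Lipschitz in $z$, with constants free of $J$. Nets of $\mathcal Z$ and the unit sphere with a fixed small mesh have $e^{CJ\log J}$ points. Hoeffding's inequality bounds the failure probability by $e^{CJ\log J-cs}\le e^{-cs/2}$.

For (c), call $y$ *high* if $\varepsilon_2J\le J-y_+\le\varepsilon_1J$. For small $\varepsilon_1$ and large $J$, such a $y$ has $\partial_tH(1,(x,1,0))<0$ for all $x\in\mathcal X$. Its mode therefore exceeds one. Also $\lambda\le C$, so Lemma 1(a) gives its ability posterior mass at least $1/2$ on $[1/2,C]$.

Choose a unit interval of true abilities on which all error probabilities are below $\varepsilon_1/2$. Then choose $\varepsilon_2$ so that they exceed $2\varepsilon_2$ there. Chebyshev's inequality shows that $y$ is high with probability at least $c$. The same holds for *low* vectors, defined symmetrically.

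With probability at least $1-2e^{-cs}$, each type makes up a constant fraction of the rows. Given $\eta$, the abilities are independent. Except with probability $Ce^{-cn}$, at least $cn$ of them lie in each of $[1/2,C]$ and $[-C,-1/2]$. This gives the matrix condition. Finally, $\sum_i\hat t_i^2\le Cn$ by (a), and $\sum_i(\theta_i-\hat t_i)^2$ is stochastically smaller than $\chi_n^2$. ∎

Let $\mathcal A$ be this event, with $p$ larger than every exponent of $\lambda$ used below and $\delta$ as chosen in Lemma 3. We work on $\mathcal A$ from now on.

Let $U_0(x)$ be the negative log prior density of $x$. It is a sum of $J$ item terms with bounded first and second derivatives. The map $Z$ takes values in the affine space on which $\tilde x$ has average $(1,0)$. Its inverse is

$$x_j=\bar x+\bar\alpha(\tilde x_j-x_j^*),\tag{4}$$

with Jacobian proportional to $\bar\alpha^{2J-2}$. So $x$ has posterior density proportional to $e^{-U-U_0}$, and $z=Z(x)$ has density proportional to $e^{-U-U_1}$. Here $U_1=U_0-(2J-2)\log\bar\alpha$.

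Put $r=\|x-x^*\|_\circ$ and

$$\mathcal N=\{x:\ \|\tilde x-x^*\|\le r_1,\ \|\bar x-(1,0)\|\le r_1\}.$$

In the coordinates $z$, this set is a product of two balls.

**Lemma 3.** *There are constants $r_0,r_1>0$ with $\{r\le2r_0\}\subset\mathcal N\subset\mathcal X$ such that:*

*(a) On $\mathcal N$, the Hessians of $U$ and $U+U_1$ in $z$ lie between $cnI$ and $CnI$.*

*(b) If $r\ge r_0/2$, the derivatives of $U$ and $U+U_0$ in the direction $x-x^*$ are at least $cnr^2$.*

*(c) $U(x)-\min U\le Cn(1+r^2)$.*

*Proof.* We have $U=n(L+G)\circ Z$, and $\nabla L(z^*)=0$ by the information inequality. For $v=x-x^*$,

$$Z(x)-z^*=\big((v_j-\bar v)_j/\bar\alpha,\ \bar v\big),\qquad\nabla Z(x)v=\big((v_j-\bar v)_j/\bar\alpha^2,\ \bar v\big).\tag{5}$$

Both vectors have norm at most $Cr$. Also, $\nabla Z(x^*)$ is an isometry from $\|\cdot\|_\circ$ to the Euclidean norm.

Theorem 1 therefore gives $\nabla^2L(z^*)\succeq cI$ on the affine space. Since $\|\nabla^3L\|\le C$, this persists on $\mathcal N$ for small $r_1$. Assumption 2 and (4) give $\mathcal N\subset\mathcal X$. Choose $r_0$ using (5). The Hessian of $U_1$ in $z$ has norm at most $CJ$. So (a) holds when $\delta$ and $J/n$ are small.

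By Theorem 1, Lemma 2(b) and (5), the derivatives in (b) are at least

$$n\{cr^2-C\delta(1+r)r\}-CJ .$$

This proves (b) after we take $\delta$ small and then $C_0$ large.

Taylor's formula on $\mathcal Z$ gives $|U(x)-U(x^*)|\le Cn(r+r^2)$. Every minimizer has $r<r_0/2$ by (b), and (c) follows. ∎

*Proof of Theorem 2.* A minimizer $\hat x$ exists by compactness. By Lemma 3(b), all stationary points lie in the interior of $\mathcal N$. By Lemma 3(a), there is only one.

An EM step from $x$ minimizes $U(x')+\sum_i\mathrm{KL}(q_{i,x}\|q_{i,x'})$ over $x'$, where $q_{i,x}$ is the posterior of $\theta_i$. The sum and its gradient vanish at $x'=x$. Its Hessian has norm at most $\sum_i\lambda_i^C\le Cn$, by Lemma 1 and the bound on $H_2$. The next iterate $x^+$ therefore satisfies

$$U(x^+)\le U(x')+Cn\|x'-x\|^2\qquad\text{for all }x'\in\mathcal X.$$

Let $\Delta=U(x)-\min U$ and $0<t\le1/2$.

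If $r\ge r_0$, take $x'=x-t(x-x^*)$. The decrease is at least $nr^2(ct-CJt^2)$, and $nr^2\ge c\Delta$.

If $r<r_0$, take $Z(x')=(1-t)Z(x)+tZ(\hat x)$. The map (4) is $C\sqrt J$-Lipschitz on $\mathcal N$, and $n\|Z(x)-Z(\hat x)\|^2\le C\Delta$. By convexity, the decrease is at least $\Delta(t-CJt^2)$.

In both cases, taking $t$ to be a small multiple of $1/J$ gives a decrease of at least $c\Delta/J$. ∎

### A.4. Poincaré Inequalities

From here on, expectations and function norms refer to $\pi$. The subscript $\mathcal N$ denotes conditioning on $x\in\mathcal N$.

**Lemma 4.** *We have $\pi(r\ge r_0)\le C/n^2$, and hence $\pi(\mathcal N)\ge1/2$. For smooth $F(x)$,*

$$\mathrm{Var}_{\mathcal N}F\le\frac Cn E_{\mathcal N}\|\nabla_zF\|^2,\tag{6}$$

$$\mathrm{Var}F\le C\,\mathrm{Var}_{\mathcal N}F+\frac{CJ}{n^2}E\|\nabla_xF\|^2\le\frac{CJ}nE\|\nabla_xF\|^2 .\tag{7}$$

*Proof.* Inequality (6) follows from (F1) and Lemma 3(a). For the rest we adapt the Lyapunov argument of Bakry et al. (2008).

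Let $g=\chi(r)F$, where $\chi$ rises smoothly from zero at $r_0/2$ to one at $r_0$. On the boundary of the convex set $\mathcal X$, the vector $x-x^*$ points outward. The divergence of $g^2e^{-U-U_0}(x-x^*)$ thus has a nonnegative integral. By Lemma 3(b),

$$cn\,Eg^2r^2\le2J\,Eg^2+2E\big[|g|\,r\,(\sqrt J\|\nabla_xF\|+C|F|1_{\mathcal N})\big].$$

On the support of $g$ we have $2J\le cnr^2/2$. Absorbing this term and using Cauchy–Schwarz gives

$$EF^21_{\{r\ge r_0\}}\le Cn^{-2}\big(J\,E\|\nabla_xF\|^2+EF^21_{\mathcal N}\big).$$

Taking $F=1$ proves the first claim. Centering $F$ on $\mathcal N$ proves the first inequality in (7). The second follows from (6), since $\|\nabla_zF\|\le C\sqrt J\|\nabla_xF\|$ on $\mathcal N$. ∎

### A.5. The Conditional Updates

The next lemma is a familiar type of argument. See Chen et al. (2022) for the case of Gaussian noise.

**Lemma 5.** *Suppose that $X$ has Poincaré constant $\kappa$. Suppose that the laws of $Y$ given $X=x$ form a smooth family with common support and Fisher information of norm at most $\mathcal I$. Then their maximal correlation $\Gamma$ satisfies $(1-\Gamma^2)^{-1}\le1+\kappa\mathcal I$.*

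*Proof.* For bounded $g(Y)$, let $F=E(g\mid X)$. Its gradient is the conditional covariance of $g$ and the score, so $\|\nabla F\|^2\le\mathcal I\,\mathrm{Var}(g\mid X)$. Hence $\mathrm{Var}F\le\kappa\mathcal I(\mathrm{Var}\,g-\mathrm{Var}F)$. ∎

Any pair with maximal correlation $\Gamma<1$ satisfies

$$\mathrm{Var}f(X)\le\frac{E\,\mathrm{Var}(f\mid Y)}{1-\Gamma^2},\qquad\mathrm{Var}f(X,Y)\le\frac{E\,\mathrm{Var}(f\mid X)+E\,\mathrm{Var}(f\mid Y)}{1-\Gamma}.\tag{8}$$

The second inequality holds because the sum of the two conditional expectation operators has norm at most $1+\Gamma$ on centered functions.

The $PG(1,\psi)$ density is $\cosh(\psi/2)e^{-\psi^2\omega/2}p_{PG}(\omega)$. Its Fisher information about $\psi$ is $E\omega-\sigma'(\psi)\le1/4$.

Steps 1–4 act on $L^2(\pi)$ as orthogonal projections $P_\omega,P_\theta,P_a,P_b$. Each is the conditional expectation given the other blocks. Put

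$$\mathcal E(f)=\sum_{k\in\{\omega,\theta,a,b\}}\|f-P_kf\|^2 .$$

In Lemmas 6–8, $f$ is a bounded function of $(\theta,\eta)$.

**Lemma 6.** *For any fixed $A$ and $\theta\in\mathcal G_A$, we have $\mathrm{Var}(b_j\mid\theta,a)\le C/n$ and*

$$\mathrm{Var}(f\mid\theta)\le C\,E\{(f-P_af)^2+(f-P_bf)^2\mid\theta\}.$$

*Proof.* Given $\theta$, the items are independent. Let $u(a,b)$ be the negative logistic log-likelihood of one item, with $\omega$ integrated out.

In the coordinates $(a,ab)$, its domain is convex and its Hessian is at least $cnI$. By (F1) and (F2), the marginal law of $a_j$ has Poincaré constant $C/n$. Since $\partial_a^2u\ge cn$ and $\partial_b^2u\ge cn$, the same holds for $a_j$ given $b_j$ and for $b_j$ given $a_j$. This proves the first claim.

Also $|\partial_a\partial_bu|\le Cn$. The information in $b_j$ about $a_j$ is therefore $\mathrm{Var}(\partial_au\mid a_j)\le Cn$. Lemma 5, (F4) and (8) give

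$$\mathrm{Var}(f\mid\theta)\le C\,E\{\mathrm{Var}(f\mid\theta,a)+\mathrm{Var}(f\mid\theta,b)\mid\theta\}.$$

Given $(\theta,b)$, the information in $(\omega_{ij})_i$ about $a_j$ is at most $\sum_i(\theta_i-b_j)^2/4\le Cn$. Given $(\theta,a)$, its information about $b_j$ is at most $na_j^2/4$. Apply Lemma 5, (F4) and the first inequality in (8) to each conditional variance. ∎

**Lemma 7.** *Let $\mathcal D=E\{(f-P_\theta f)^2\mid\eta\}$. Let $S=\sum_iS_i$ be the score, in a unit direction, of the law of $\theta$ given $x$ or of $\tau$ given $z$. Then*

$$\mathrm{Var}(f\mid\eta)\le CJ\mathcal D,\qquad\{E(fS\mid\eta)\}^2\le Cn\mathcal D,\qquad E(S^4\mid\eta)\le Cn^2 .$$

*Proof.* Condition on $\eta$ throughout. The pairs $(\theta_i,\omega_i)$ are independent, where $\omega_i=(\omega_{ij})_j$. The information in $\omega_i$ about $\theta_i$ is at most $CJ$. By (F1), (F3) and Lemma 1, $\theta_i$ has Poincaré constant $\min(1,\lambda_i^C/J)$. Hence the maximal correlations satisfy

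$$(1-\Gamma_i^2)^{-1}\le\min(CJ,\lambda_i^C).$$

The first claim follows from (F4) and (8).

The operator $B_i\varphi=E\{E(\varphi\mid\omega_i)\mid\theta_i\}$ has norm $\Gamma_i^2$ on centered functions of $\theta_i$. Put $\varphi_i=(I-B_i)^{-1}S_i$ and $\varphi=\sum_i\varphi_i$. Then

$$EfS=E(f-P_\theta f)(\varphi-P_\theta\varphi),$$

$$E(\varphi-P_\theta\varphi)^2=\sum_iE\varphi_iS_i\le\sum_i\frac{ES_i^2}{1-\Gamma_i^2}\le\sum_i\lambda_i^C\le Cn .$$

Cauchy–Schwarz proves the second claim. The third follows from independence and Lemma 1(b). ∎

Since $\bar\alpha$, $1/\bar\alpha$ and $\bar\beta$ are bounded, there are constants $A',A''$ such that

$$\theta\in\mathcal G_A\ \Rightarrow\ \tau\in\mathcal G_{A'}\ \Rightarrow\ \theta\in\mathcal G_{A''}.$$

**Lemma 8.** *Let $(\nu,\xi,\zeta,\mathcal G)$ be either $(\pi,\theta,x,\mathcal G_A)$ or $(\pi_{\mathcal N},\tau,z,\mathcal G_{A'})$. Define*

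$$g=E_\nu(f\mid\xi)1_{\{\xi\in\mathcal G\}},\qquad F(\zeta)=E(g\mid\zeta),$$

$$\mathcal F=\mathcal E(f)+E_\nu\big[\mathrm{Var}_\nu(f\mid\xi)1_{\{\xi\in\mathcal G\}}\big]+e^{-cn}\|f\|^2 .$$

*Then $E_\nu\|\nabla_\zeta F\|^2\le Cn\mathcal F$ and $E_\nu\{F-E(f\mid\eta)\}^2\le C\mathcal F$.*

*Proof.* Write $g=f-u-u'$, where $u=(f-g)1_{\{\xi\in\mathcal G\}}$ and $u'=f1_{\{\xi\notin\mathcal G\}}$. The middle term of $\mathcal F$ is $E_\nu u^2$.

Since $g$ depends only on $\xi$, the function $F$ is smooth, with directional derivative $E(gS\mid\zeta)$. By Lemma 7, Lemma 2(c) and Cauchy–Schwarz, the square of this derivative is at most

$$Cn\{\mathcal D+E(u^2\mid\zeta)+e^{-cn}E(f^2\mid\zeta)\},$$

uniformly over unit directions. Similarly,

$$\{E(u+u'\mid\zeta)\}^2\le2E(u^2\mid\zeta)+Ce^{-cn}E(f^2\mid\zeta).$$

Integrate both bounds, using $\nu\le2\pi$. ∎

### A.6. Proofs of Theorems 3 and 4

We use the projection view of systematic scans (compare Chlebicka et al., 2025). Let $P=P_l\cdots P_1$ be a product of $l\le5$ orthogonal projections. Put $f_0=f$ and $f_k=P_kf_{k-1}$, and define

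$$\mathcal E_P(f)=\sum_k\|f-P_kf\|^2,\qquad Q(f)=\|f\|^2-\|Pf\|^2=\sum_k\|f_{k-1}-f_k\|^2 .$$

We have $\|f-P_kf\|\le\|f-f_k\|$, and $f_{k-1}-f_k$ is orthogonal to the range of $P_k$. Therefore

$$\mathcal E_P(f)\le25\,Q(f),\qquad\langle\varphi,(I-P)f\rangle^2\le\mathcal E_P(\varphi)\,Q(f).\tag{9}$$

If $\|P\|<1$, $h$ is centered and $f=(I-P)^{-1}h$, then

$$\mathrm{IAT}(h)\|h\|^2=2\langle f,h\rangle-\|h\|^2=Q(f).\tag{10}$$

*Proof of Theorem 3.* Let $f(\theta,\eta)$ be bounded and centered. Use the first case of Lemma 8. Lemma 6 gives $\mathcal F\le C\mathcal E(f)+e^{-cn}\|f\|^2$. By (7) and Lemma 7,

$$\|f\|^2=E\,\mathrm{Var}(f\mid\eta)+\mathrm{Var}\,E(f\mid\eta)\le CJ\{\mathcal E(f)+e^{-cn}\|f\|^2\}.$$

Assumption 3 lets us absorb the last term, so

$$\|f\|^2\le CJ\,\mathcal E(f).\tag{11}$$

Boundedness is removed by density. If $f$ also depends on $\omega$, apply (11) to $P_\omega f$. Since $\|f-P_\omega f\|^2\le\mathcal E(f)$ and $\mathcal E(P_\omega f)\le C\mathcal E(f)$, inequality (11) holds for all centered $f$. By (9), $\|P\|\le1-c/J$. By (10), $\mathrm{IAT}(h)\le2/(1-\|P\|)\le CJ$.

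For the converse, let $h=\bar b-E\bar b$. Only Step 4 changes $h$. Conditional independence of the items, Lemma 6 and Lemma 2(c) give

$$\mathcal E(h)\le E\,\mathrm{Var}(\bar b\mid\theta,a)\le\frac C{nJ}+Ce^{-cn}\le\frac C{nJ}.$$

Next we bound $\|h\|^2$ from below. Under $\pi_{\mathcal N}$, condition on $(\tilde x,\bar\alpha)$. Then $\bar b$ is $\bar\beta$ plus a constant, and $\bar\beta$ has a density $e^{-u}$ on $[-r_1,r_1]$ with $u''\le Cn$.

From any point with $|\bar\beta|\le r_0$, the function $u$ rises by at most $C$ over a distance $n^{-1/2}$ on at least one side. The density at that point is thus at most $C\sqrt n$. By Lemma 4,

$$\pi(|h|\le\varepsilon n^{-1/2})\le C\varepsilon+C/n^2 .$$

A small constant $\varepsilon$ gives $\|h\|^2\ge c/n$. Finally, (9) with $\varphi=h$ and (10) give $\mathrm{IAT}(h)\ge\|h\|^2/\mathcal E(h)\ge cJ$. This also implies $1-\|P\|\le C/J$. ∎

*Proof of Theorem 4.* Step 5 preserves $(\omega,\tau,\tilde x)$ and replaces $\bar x$ by $(\rho\bar\alpha,\rho\bar\beta+\mu)$. The logits depend only on $(\tau,\tilde x)$. With $\mathrm{lik}$ denoting the logistic likelihood, the posterior density of $(\tau,\tilde x,\bar x)$ is proportional to

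$$\mathrm{lik}(\tau,\tilde x)\ \bar\alpha^n\exp\Big\{-\frac12\sum_i(\bar\alpha\tau_i+\bar\beta)^2-U_1(\tilde x,\bar x)\Big\}.\tag{12}$$

The prior density of $x_j$ is proportional to $\alpha_j^{-2}p_0(a_j,b_j)$. The conditional law of $\bar x$ in (12), written in terms of $(\rho,\mu)$, is therefore (1). So Step 5 is the orthogonal projection $P_g=E(\cdot\mid\omega,\tau,\tilde x)$. Appending it cannot increase the operator norm, which proves the gap bound.

Let $\mathcal E'(f)=\mathcal E(f)+\|f-P_gf\|^2$. We claim that

$$\mathrm{Var}\,E(f\mid\eta)\le C\,\mathcal E'(f).\tag{13}$$

As before, it suffices to consider bounded, centered $f(\theta,\eta)$. For such $f$, the function $P_gf$ depends only on $(\tau,\tilde x)$.

Under $\pi_{\mathcal N}$, fix $\tau\in\mathcal G_{A'}$. The pair $(\tilde x,\bar x)$ ranges over a product of balls and is coupled only through $U_1$. By (4), $\nabla_{\bar x}U_1$ varies by at most $C\sqrt J$ as $\tilde x$ ranges over its ball. The information in $\tilde x$ about $\bar x$ is thus at most $CJ$.

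By (12), the negative log marginal density of $\bar x$ has Hessian at least

$$\sum_i(\tau_i,1)^T(\tau_i,1)+E_{\mathcal N}(\nabla_{\bar x}^2U_1\mid\tau,\bar x)-\mathrm{Cov}_{\mathcal N}(\nabla_{\bar x}U_1\mid\tau,\bar x)\succeq\Big(\frac n{A'}-CJ\Big)I\succeq cnI .$$

So (F1), Lemma 5 and (8) give

$$\mathrm{Var}_{\mathcal N}(f\mid\tau)\le C\,E_{\mathcal N}\{\mathrm{Var}_{\mathcal N}(f\mid\tau,\bar x)+\mathrm{Var}_{\mathcal N}(f\mid\tau,\tilde x)\mid\tau\}.$$

Now $E(f\mid\theta)$ is a function of $(\tau,\bar x)$, and $P_gf$ is a function of $(\tau,\tilde x)$. Conditional means minimize squared error. Together with Lemma 6, this yields

$$E_{\mathcal N}\big[\mathrm{Var}_{\mathcal N}(f\mid\tau)1_{\{\tau\in\mathcal G_{A'}\}}\big]\le C\,E\big[\mathrm{Var}(f\mid\theta)1_{\{\theta\in\mathcal G_{A''}\}}\big]+C\|f-P_gf\|^2\le C\mathcal E'(f).$$

By (11), $e^{-cn}\|f\|^2\le C\mathcal E(f)$. Hence $\mathcal F\le C\mathcal E'(f)$ in both cases of Lemma 8.

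The second case and (6) give $\mathrm{Var}_{\mathcal N}E(f\mid\eta)\le C\mathcal E'(f)$. The function $F$ of the first case then satisfies $\mathrm{Var}_{\mathcal N}F\le C\mathcal E'(f)$. The first inequality in (7) gives $\mathrm{Var}F\le C(1+J/n)\mathcal E'(f)$. This proves (13).

Now let $P$ and $Q$ refer to the rescaled sampler. Let $h(\eta)$ be centered, and put $f=(I-P)^{-1}h$. By (9), (10) and (13),

$$Q(f)\le2\langle E(f\mid\eta),h\rangle\le C\|h\|\,Q(f)^{1/2}.$$

So $Q(f)\le C\|h\|^2$, and $\mathrm{IAT}(h)\le C$.

For finite $M$, the sum $\sum_{t<M}h(X_t)$ equals $f(X_0)-f(X_M)$ plus a martingale of variance $MQ(f)$. The first part has variance $2\Delta$, where $\Delta=\langle f,(I-P^M)f\rangle$. Apply (9) to each $\langle f,(I-P)P^tf\rangle$ and sum. This gives

$$\Delta^2\le M\mathcal E'(f)(\|f\|^2-\|P^Mf\|^2)\le2M\mathcal E'(f)\Delta .$$

Thus $\Delta\le CMQ(f)$, and the variance bound follows. ∎

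### A.7. Proofs of the Corollaries

For Corollary 1, the initial density of $x$ equals $n^{4J}/\mathrm{vol}(\mathcal X)$ on its support. The function $U_0$ varies by at most $CJ$, and $\|\nabla U\|\le Cn\sqrt J$. On that support, the posterior density is therefore at least

$$\exp\{\min U-U(\eta_0)-CJ\}/\mathrm{vol}(\mathcal X).$$

The initial density ratio is at most $\exp\{U(\eta_0)-\min U+CJ\log n\}$. Its centered $L^2$ norm bounds the total variation distance, and contracts by the factor $1-c/J$ per sweep. The remaining claims follow from Lemma 3(c), the bound $r^2\le CJ$, and Theorem 2.

For Corollary 2, a union bound gives $\mathcal A$ on all subsets. By (4), $a_j$ and $b_j$ have bounded gradients in $z$ on $\mathcal N$. They are also bounded on $\mathcal X$, so Lemma 4 bounds their subset posterior variances by $C/s$. Theorem 4 and the independence of the chains complete the proof. ∎
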